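# Learning With Time-Series Privileged Information Under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider predicting a future outcome from baseline features when the intermediate states of each time series are observed during training only. Karlsson et al. (2022) proved that their recursive estimator, LuPTS, is never worse than ordinary least squares (OLS) in linear Markov systems with isotropic Gaussian noise. We obtain this guarantee, at every sample size, assuming only that the outcome has finite variance and that its conditional mean given the history is linear in the current state. The dynamics may be nonlinear and non-Markov, and the noise may depend on the history in any unknown way. A new estimator is needed for this, since with $m$ samples the mean squared error of LuPTS can exceed that of OLS by a factor $m/4$. Our estimator shrinks the OLS sample weights through a sequence of linear programs, and a variant of it dominates OLS under every convex loss. For linear mean dynamics, we bound its variance and prove a lower bound for all unbiased estimators that matches the leading term. In Gaussian systems, the added robustness costs at most a factor $\pi^2/4$ in asymptotic prediction variance relative to LuPTS.

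## 1 INTRODUCTION

Models of long-term outcomes are often trained on records that contain more than the model will see when it is used. A prognosis is made at a patient's first visit, while the training records also include the later visits. Such variables are called *privileged information* (Vapnik and Vashist, 2009). They matter most when samples are few, so guarantees for using them should hold in small samples.

Karlsson et al. (2022, Theorem 1) gave such a guarantee for LuPTS, which composes one-step least-squares fits. In a linear system with isotropic Gaussian noise, LuPTS is a Rao-Blackwellization of OLS and therefore has no larger parameter error or prediction risk. Jung and Johansson (2022) extended this to latent systems with the same noise, observed through a map known up to a linear transformation. Guo and Perković (2022) allow non-Gaussian errors, but require them to be independent and prove only asymptotic efficiency.

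These assumptions exclude binary outcomes, counts, and measurements whose variability grows with the severity of a disease. They leave open whether privileged information can be used safely when nothing is known about the noise.

**Contributions.** We show that it can.

- We give an estimator, Safe-LuPTS, that has the same mean as OLS and no larger covariance matrix, with an exact formula for the gap. It requires only linear conditional means and a finite variance (Theorem 1). A variant dominates OLS for all convex losses and requires only a first moment (Theorem 2).
- We show that LuPTS itself keeps its guarantee for any noise with constant conditional variances, and can lose a factor $m/4$ otherwise (Theorem 3).
- For linear mean dynamics, we show that the noise entering at each time step is damped by an explicit $L^1$ correlation. No unbiased estimator can guarantee smaller damping factors (Theorem 4).

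## 2 PROBLEM SETTING

The dataset $D$ consists of $m$ independent copies $(x_{i,1},\dots,x_{i,T},y_i)$ of $(X_1,\dots,X_T,Y)$, where $X_t\in\mathbb R^{d_t}$, $Y\in\mathbb R$ and $T\ge2$. Let $\mathbf X_t\in\mathbb R^{m\times d_t}$ and $\mathbf Y\in\mathbb R^m$ be the data matrices, and let $\mathcal F_t=\sigma(\mathbf X_1,\dots,\mathbf X_t)$. We write $\mathbb E_1$, $\mathrm{Var}_1$ and $\mathrm{Cov}_1$ for moments conditional on $\mathbf X_1$. The law of $X_1$ is arbitrary. Except in Theorem 2, we assume $\mathbb E[Y^2\mid X_1]<\infty$.

**Assumption 1 (Linear conditional means).** For $t=1,\dots,T$, there is a vector $\beta_t$ such that
$$\mathbb E[Y\mid X_1,\dots,X_t]=\beta_t^\top X_t .$$

The target is $\theta=\beta_1$. Estimates and predictors are evaluated by
$$\mathrm{MSE}(\hat\theta)=\mathbb E\|\hat\theta-\theta\|^2,\qquad \overline R(\hat h)=\mathbb E(\hat h(X_1)-Y)^2,$$
where $(X_1,Y)$ is a test pair independent of $D$. For $\hat h(x)=\hat\theta^\top x$ we write $\overline R(\hat\theta)$.

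The *Gaussian-linear system* of Karlsson et al. is $X_{t+1}=A_t^\top X_t+\epsilon_{t+1}$, $Y=\beta^\top X_T+\epsilon_Y$, with independent centered Gaussian noise. It satisfies Assumption 1 with $\beta_t=A_t\cdots A_{T-1}\beta$. So does the model of Jung and Johansson, with $X_t$ taken to be their features. Assumption 1 is much weaker than either model. It constrains the conditional mean of a single linear function of each state, and nothing else.

Define the noise entering at step $t$, and its conditional variance, by
$$\xi_{i,t}=\begin{cases}\beta_{t+1}^\top x_{i,t+1}-\beta_t^\top x_{i,t},&t<T,\\ y_i-\beta_T^\top x_{i,T},&t=T,\end{cases}\qquad s_{i,t}^2=\mathbb E[\xi_{i,t}^2\mid\mathcal F_t].$$
Each $s_{i,t}^2$ is an unknown function of the history of series $i$.

A *baseline estimator* is a statistic $W\mathbf Y=\sum_i w_iy_i$, where $W\in\mathbb R^{k\times m}$ has columns $w_i$ and depends only on $\mathbf X_1$. With $\dagger$ denoting the pseudoinverse, $W=\mathbf X_1^\dagger$ gives $\hat\theta_{\rm OLS}$, and $W=x^\top\mathbf X_1^\dagger$ gives the OLS prediction at $x$. Ridge regression with a fixed penalty is also of this form.

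## 3 SAFE LEARNING USING PRIVILEGED TIME SERIES

Once $\mathbf X_t$ is observed, any two weight matrices with the same product with $\mathbf X_t$ yield estimators with the same conditional mean. We use this freedom to shrink all baseline weights at once, so that it does not matter which samples are the noisy ones.

> **Algorithm 1: Safe-LuPTS**
>
> **Input:** data $D$ and baseline weights $W$. Set $a_{i,1}=1$ for all $i$, and $\gamma_1=1$.
>
> **For** $t=2,\dots,T$, let $a_t=(a_{i,t})_{i\le m}$ be the solution of least Euclidean norm to
> $$\gamma_t=\min_{a\in\mathbb R^m}\Big\{\|a\|_\infty:\ \sum_i a_i\,w_ix_{i,t}^\top=\sum_i a_{i,t-1}\,w_ix_{i,t}^\top\Big\}.\tag{1}$$
>
> **Return** $\hat\mu=\sum_i a_{i,T}\,w_iy_i$.

The constraint in (1) is an exact version of the sequential balancing condition of Viviano and Bradic (2021). The new ingredient is the objective, which is the largest ratio between a new weight and its baseline weight.

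Since $a_{t-1}$ is feasible, $1=\gamma_1\ge\dots\ge\gamma_T$. Put $z_{i,t}=\mathrm{vec}(w_ix_{i,t}^\top)$ and $u_t=\sum_i a_{i,t-1}z_{i,t}$. Linear programming duality gives
$$\gamma_t=\max\{c^\top u_t: N_t(c)\le1\},\qquad N_t(c)=\sum_i|c^\top z_{i,t}|.\tag{2}$$

Running the algorithm once with $W=\mathbf X_1^\dagger$ yields a parameter estimate $\hat\theta_{\rm Safe}$. Running it with $W=x^\top\mathbf X_1^\dagger$ yields a pointwise prediction $\hat h_{\rm Safe}(x)$, with only $d_t$ balancing constraints at step $t$. Neither uses privileged information about the test point.

### 3.1 Variance Reduction Without Rao-Blackwellization

We replace the sufficiency argument of earlier work by a martingale decomposition, of the kind in Viviano and Bradic (2021, Lemma 4.2). All proofs are in the Appendix.

**Lemma 1.** *Let Assumption 1 hold and let $W_1=W$. For $t\ge2$, let $W_t$ be $\mathcal F_t$-measurable, bounded in norm by a function of $\mathbf X_1$, and satisfy $W_t\mathbf X_t=W_{t-1}\mathbf X_t$. Then*
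$$\mathbb E_1[W_T\mathbf Y]=W\mathbf X_1\theta,\qquad \mathrm{Cov}_1(W_T\mathbf Y)=\sum_{t=1}^T\mathbb E_1\big[W_t\,\mathrm{diag}(s_{1,t}^2,\dots,s_{m,t}^2)\,W_t^\top\big].$$

In particular, the baseline has covariance $\sum_t\mathbb E_1S_t$, where $S_t=\sum_i s_{i,t}^2w_iw_i^\top$. Our main result follows.

**Theorem 1.** *Under Assumption 1, for every $m$ and every baseline $W$, the output of Algorithm 1 satisfies $\mathbb E_1\hat\mu=\mathbb E_1[W\mathbf Y]$ and*
$$\mathrm{Cov}_1(W\mathbf Y)-\mathrm{Cov}_1(\hat\mu)=\sum_{t=2}^T\sum_{i=1}^m\mathbb E_1\big[(1-a_{i,t}^2)s_{i,t}^2\big]w_iw_i^\top\ \succeq\ \sum_{t=2}^T\mathbb E_1\big[(1-\gamma_t^2)S_t\big]\ \succeq\ 0.\tag{3}$$
*In particular, $\hat\theta_{\rm Safe}$ is conditionally unbiased when $\mathbf X_1$ has full column rank. Whatever the rank, with $w_i$ the columns of $\mathbf X_1^\dagger$,*
$$\begin{aligned}\mathrm{MSE}(\hat\theta_{\rm OLS})&=\mathrm{MSE}(\hat\theta_{\rm Safe})+\sum_{t,i}\mathbb E\big[(1-a_{i,t}^2)\,s_{i,t}^2\,\|w_i\|^2\big],\\ \overline R(\hat\theta_{\rm OLS})&=\overline R(\hat\theta_{\rm Safe})+\sum_{t,i}\mathbb E\big[(1-a_{i,t}^2)\,s_{i,t}^2\,(w_i^\top X_1)^2\big],\end{aligned}$$
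*and all summands are nonnegative. The second identity also holds for $\hat h_{\rm Safe}$, with the multipliers computed at the test point.*

For a single prediction, strict improvement needs only one more sample than the dimension.

**Corollary 1.** *In Theorem 1, let $k=1$ and let at least $d_2+1$ weights be nonzero. If $X_2$ has full support given $X_1$, and $s_{i,T}^2>0$ almost surely, then $\mathrm{Var}_1(\hat\mu)<\mathrm{Var}_1(W\mathbf Y)$.*

**Remark 1.** Assumption 1 cannot be reduced to the case $t=1$. Fix $\mathbf X_1$ with full column rank and distinct rows, and any $\mathbf X_2,\dots,\mathbf X_T$. These matrices arise from a law in which the later states are functions of $X_1$ and $Y=\theta^\top X_1+\mathcal N(0,1)$. In that model OLS is the unique minimum-variance unbiased estimator. So an estimator that is always conditionally unbiased, and never has larger conditional variance than OLS, equals OLS for almost every $\mathbf Y$.

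**General Convex Losses.** The Rao-Blackwell theorem applies to every convex loss, and this too can be recovered. Let $\hat\mu^+$ be the output of Algorithm 1 when the constraints $0\le a_i\le a_{i,t-1}$ are added to (1).

**Theorem 2.** *Let Assumption 1 hold, requiring only $\mathbb E[|Y|\mid X_1]<\infty$. For every convex $\phi:\mathbb R^k\to[0,\infty)$,*
$$\mathbb E_1\phi(\hat\mu^+)\le\mathbb E_1\phi(W\mathbf Y).$$
*With OLS as the baseline, the resulting predictor therefore has no larger risk than OLS under any nonnegative loss that is convex in the prediction.*

The extra constraints still leave room to shrink. If $a_2$ solves the original program (1), then $(a_2+\gamma_2\mathbf 1)/(1+\gamma_2)$ is feasible for the new one. Its entries are at most $2\gamma_2/(1+\gamma_2)$, which is less than one whenever $\gamma_2<1$.

### 3.2 Relation To The LuPTS Estimator

The non-stationary LuPTS estimator is the product of $\hat A_t=\mathbf X_t^\dagger\mathbf X_{t+1}$, $t<T$, and $\hat\beta=\mathbf X_T^\dagger\mathbf Y$. As in the kernel formulation of Jung and Johansson (2022), it can be written with the projections $P_t=\mathbf X_t\mathbf X_t^\dagger$:
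$$\hat\theta_{\rm LuPTS}=B_T\mathbf Y,\qquad B_1=\mathbf X_1^\dagger,\quad B_t=B_{t-1}P_t .$$
Projection reduces the sum of squared weights, but may increase individual weights. This suffices when all samples are equally noisy and can fail badly when they are not.

**Theorem 3.**

*(a) Let Assumption 1 hold, and let $s_{i,t}^2=s_t^2$ be constant for each $t$. Then LuPTS and OLS have the same conditional mean, and*
$$\mathrm{Cov}_1(\hat\theta_{\rm OLS})-\mathrm{Cov}_1(\hat\theta_{\rm LuPTS})=\sum_{t=2}^T\Big(\sum_{j=t}^Ts_j^2\Big)\mathbb E_1\big[B_{t-1}(I-P_t)B_{t-1}^\top\big]\succeq0 .$$
*Hence LuPTS has no larger MSE or risk than OLS.*

*(b) For every $m\ge3$, there is a bounded scalar Markov system with $T=2$ and linear mean dynamics that satisfies Assumption 1 and has*
$$\mathrm{MSE}(\hat\theta_{\rm LuPTS})>\tfrac m4\,\mathrm{MSE}(\hat\theta_{\rm OLS}).$$

Part (a) already implies the risk inequalities of Karlsson et al. and of Jung and Johansson, without Gaussianity, isotropy or linear dynamics. Part (b) shows that Theorem 1 is false for LuPTS.

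### 3.3 Size And Optimality Of The Gain

To compare the random factors $\gamma_t$ with population quantities, we add a condition on the mean of the states. The noise remains unrestricted.

**Assumption 2 (Linear mean dynamics).** The states have finite second moments given $X_1$, and $\mathbb E[X_{t+1}\mid X_1,\dots,X_t]=A_t^\top X_t$ for $t<T$.

Let $\bar u_t=\sum_i\mathbb E_1z_{i,t}$ and $\bar N_t(c)=\mathbb E_1N_t(c)$. Set $\bar\gamma_1=1$ and, for $t\ge2$,
$$\bar\gamma_t=\max\{c^\top\bar u_t:\bar N_t(c)\le1\},\qquad n_t=\inf_{c:\,\bar N_t(c)>0}\frac{\bar N_t(c)^2}{\sum_i\mathbb E_1(c^\top z_{i,t})^2}.$$
The number $\bar\gamma_t\in[0,1]$ is an $L^1$ analogue of the multiple correlation between the baseline weights and the state at time $t$.

The number $n_t$ is an effective sample size. For example, suppose that $k=1$, and that $\mathbb E_1|c^\top x_{i,t}|\ge\eta$ and $\mathbb E_1(c^\top x_{i,t})^2\le1$ for all $i$ and all unit vectors $c$. Then $n_t\ge\eta^2(\sum_i|w_i|)^2/\sum_iw_i^2$, which is of order $m$ when the weights have comparable sizes.

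**Theorem 4.**

*(a) Under Assumptions 1 and 2, $\mathbb E_1(\gamma_t-\bar\gamma_t)_+^2\le11\,kd_t/n_t$ for $t\ge2$. For $k=1$, write $\sigma_t^2=\mathbb E_1S_t$, so that the baseline has variance $\sum_t\sigma_t^2$. Then*
$$\mathrm{Var}_1(\hat\mu)\le\sum_{t=1}^T\bar\gamma_t^2\sigma_t^2+7\sum_{t=2}^T\sqrt{\frac{d_t}{n_t}}\;\big(\mathbb E_1S_t^2\big)^{1/2}.\tag{4}$$

*(b) Fix any law of the states satisfying Assumption 2, a design $\mathbf X_1$ of full column rank, and $W=x^\top\mathbf X_1^\dagger$ with $x\ne0$. Fix any $\sigma_1^2,\dots,\sigma_T^2>0$ and $\varepsilon>0$. By appending one coordinate to each of $X_2,\dots,X_T$ and defining $Y$, one can construct laws $(p_\tau)_{\tau\in\mathbb R}$ that satisfy Assumptions 1 and 2 and have two properties.*

- *Under $p_0$, the $\bar\gamma_t$ are unchanged and $\mathbb E_1S_t=\sigma_t^2$.*
- *Every estimator $f(D)$ with $\mathbb E_1f=x^\top\theta$ under all $p_\tau$ satisfies, under $p_0$,*
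$$\mathrm{Var}_1(f)\ge(1-\varepsilon)\sum_{t=1}^T\bar\gamma_t^2\sigma_t^2 .$$

The lower bound matches the leading term of (4), for all time steps simultaneously. It holds at every sample size and covers nonlinear estimators, including those that know the law of the original states.

## 4 EXAMPLES

**Exponential Gain In Finite Samples.** Let $X_t\in\{-1,1\}$ change sign independently at each step with probability $(1-\rho)/2$, and let $\mathbb E[Y\mid X_1,\dots,X_T]=\beta X_T$. Here $w_i=x_{i,1}/m$, and (1) is solved by $a_{i,t}=u_tx_{i,1}x_{i,t}$. Thus $\gamma_t=|u_t|$, where $u_1=1$ and $u_{t+1}=u_t\cdot\frac1m\sum_ix_{i,t}x_{i,t+1}$. Independence of the sign changes gives
$$\mathbb E_1\gamma_t^2=\Big(\rho^2+\frac{1-\rho^2}{m}\Big)^{t-1}.$$
Suppose the outcome noise has conditional variance at most $v$, with any dependence on the history. It then contributes at most $(v/m)\,\mathbb E_1\gamma_T^2$ to the variance of Safe-LuPTS. This decays geometrically in $T$ whenever $m\ge2$ and $|\rho|<1$. For OLS, the contribution is not damped at all.

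**The Price Of Robustness.** In Gaussian systems we can compare Safe-LuPTS directly with LuPTS. Define
$$\psi(r)=\frac{\pi r/2}{\sqrt{1-r^2}+r\arcsin r}.$$

**Proposition 1.** *Consider a Gaussian-linear system with $X_1\sim\mathcal N(0,\Gamma)$, in which $\Gamma$ and the noise covariances are positive definite. Fix $x\ne0$ and put $\kappa=x^\top\Gamma^{-1}x$. Let $r_t$ be the largest correlation between $x^\top\Gamma^{-1}X_1$ and a linear function of $X_t$. As $m\to\infty$,*
$$\begin{aligned}m\,\mathrm{Var}_1(x^\top\hat\theta_{\rm OLS})&=\kappa\textstyle\sum_ts_t^2+o_P(1),\\ m\,\mathrm{Var}_1(x^\top\hat\theta_{\rm LuPTS})&=\kappa\textstyle\sum_tr_t^2s_t^2+o_P(1),\\ m\,\mathrm{Var}_1(\hat h_{\rm Safe}(x))&\le\kappa\textstyle\sum_t\psi(r_t)^2s_t^2+o_P(1).\end{aligned}$$
*Moreover, $\psi(r)\le\min(1,\pi r/2)$ on $[0,1]$.*

The price is therefore at most $\pi^2/4\approx2.47$, for every dimension and horizon. The gain over OLS can be arbitrarily large. With $\Gamma=I$, $A_t=\rho I$ for a fixed $\rho\in(0,1)$, and transition noise covariance $(1-\rho^2)I$, we have $r_t=\rho^{t-1}$. The asymptotic variance of Safe-LuPTS relative to OLS is then $O(T\rho^{2T})$.

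## 5 RELATED WORK

The closest results are the finite-sample guarantees of Karlsson et al. (2022) and Jung and Johansson (2022). Both rest on Gaussian noise, and the former also sketches an extension to anisotropic Gaussian noise. Gains from intermediate variables in regression go back to Cox (1960). Gupta et al. (2021) study finite-sample variances in Gaussian mediator models. Guo and Perković (2022) prove that recursive least squares is asymptotically efficient among regular estimators based on the sample covariance, in linear structural models with independent errors. Ing (2003) and Somalwar et al. (2026) compare recursive and direct forecasts asymptotically. Theorem 1 differs in being exact at every sample size while allowing unknown, history-dependent noise.

In reinforcement learning, LuPTS and OLS correspond to batch temporal-difference and Monte Carlo estimation. Grünewälder and Obermayer (2011) and Cheikhi and Russo (2023) compare these for tabular Markov chains. Our setting allows general features and does not require the Markov property.

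Our algorithm belongs to the family of balancing-weight methods (Zubizarreta, 2015). Viviano and Bradic (2021) introduced sequential balancing, with the corresponding error decomposition, for dynamic treatment effects under linear conditional means. They minimize the Euclidean norm of the weights under a common upper bound, and develop asymptotic inference. We take the balancing condition and the decomposition from that work. Our contributions are the control of each weight relative to its baseline value, the finite-sample dominance that follows, and the analysis of the optimal damping factors.

## 6 DISCUSSION

Linear conditional means are enough to use privileged time series without ever doing worse than OLS. Gaussianity is unnecessary even for LuPTS, although LuPTS relies on equal noise levels across samples. Shrinking every sample weight removes that last requirement on the noise.

Several limitations remain. If Assumption 1 fails, the estimator can be biased. The pointwise predictor solves $T-1$ linear programs for each test point. The estimate $\hat\theta_{\rm Safe}$ avoids this, but has $d_1d_t$ constraints per step and generally needs more samples before it gains. The lower bound concerns unbiased estimators and uses variances that depend on $X_1$, so better constants may be possible for systems known to be Markov. Finally, we do not exploit stationary dynamics, and we have not evaluated the method on real data.

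## References

- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22.
- Cheikhi, D. and Russo, D. (2023). On the statistical benefits of temporal difference learning. *ICML*. arXiv:2301.13289.
- Cox, D. R. (1960). Regression analysis when there is prior information about supplementary variables. *JRSS B*, 22.
- Grünewälder, S. and Obermayer, K. (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*, 83. arXiv:0908.3458.
- Guo, F. R. and Perković, E. (2022). Efficient least squares for estimating total effects under linearity and causal sufficiency. *JMLR*, 23. arXiv:2008.03481.
- Gupta, S., Lipton, Z. C., and Childers, D. (2021). Estimating treatment effects with observed confounders and mediators. *UAI*. arXiv:2003.11991.
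- Ing, C.-K. (2003). Multistep prediction in autoregressive processes. *Econometric Theory*, 19.
- Jung, B. and Johansson, F. D. (2022). Efficient learning of nonlinear prediction models with time-series privileged information. *NeurIPS*. arXiv:2209.07067.
- Karlsson, R. K. A., Willbo, M., Hussain, Z., Krishnan, R. G., Sontag, D., and Johansson, F. D. (2022). Using time-series privileged information for provably efficient learning of prediction models. *AISTATS*. arXiv:2110.14993.
- Nabeya, S. (1951). Absolute moments in 2-dimensional normal distribution. *Annals of the Institute of Statistical Mathematics*, 3.
- Somalwar, A., Lee, B. D., Pappas, G. J., and Matni, N. (2026). Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465.
- Vapnik, V. and Vashist, A. (2009). A new learning paradigm: Learning using privileged information. *Neural Networks*, 22.
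- Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: Estimating treatment effects over time with potential local projections. arXiv:2103.01280, version of February 2026.
- Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*, 110.

## Appendix

Sections A–D prove Theorems 1–4, and Section E proves Proposition 1. We use throughout that the $m$ series remain independent given $\mathcal F_t$. The multipliers $a_t$ are $\mathcal F_t$-measurable, since the least-norm solution of (1) is unique and is a semialgebraic function of the coefficients.

## A PROOF OF THEOREM 1

**Proof of Lemma 1.** Put $V_t=\mathbf X_t\beta_t=\mathbb E[\mathbf Y\mid\mathcal F_t]$ and $V_{T+1}=\mathbf Y$. Then $\xi_t=(\xi_{i,t})_i=V_{t+1}-V_t$. The balancing condition gives $W_tV_t=W_{t-1}V_t$ for $2\le t\le T$, so
$$\sum_{t=1}^TW_t\xi_t=W_TV_{T+1}-W_1V_1=W_T\mathbf Y-W\mathbf X_1\theta .$$
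Given $\mathbf X_1$, the summands are square-integrable martingale differences. They are therefore centered and uncorrelated. Given $\mathcal F_t$, the coordinates of $\xi_t$ are independent and centered with variances $s_{i,t}^2$. The covariance formula follows. ∎

**Proof of Theorem 1.** The matrices $W_t=W\mathrm{diag}(a_t)$ satisfy the conditions of Lemma 1, by (1) and $|a_{i,t}|\le\gamma_t\le1$. Hence $\mathbb E_1\hat\mu=W\mathbf X_1\theta$ and
$$\mathrm{Cov}_1(\hat\mu)=\sum_{t,i}\mathbb E_1[a_{i,t}^2s_{i,t}^2]\,w_iw_i^\top\preceq\sum_t\mathbb E_1[\gamma_t^2S_t].\tag{5}$$
The choice $W_t=W$ gives the same mean, and the same covariance formula with all multipliers equal to one. Subtracting proves (3).

The two estimators have the same conditional bias. Taking the trace in (3) and averaging over $\mathbf X_1$ therefore gives the MSE identity. For the risk, note that
$$\overline R(\hat h)=\mathbb E(Y-\theta^\top X_1)^2+\mathbb E(\hat h(X_1)-\theta^\top X_1)^2 .$$
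Fix the test point $x$. For $\hat\theta_{\rm Safe}$, evaluate the quadratic form (3) at $x$. For $\hat h_{\rm Safe}$, apply (3) with $W=x^\top\mathbf X_1^\dagger$. Then average over $x$ and $\mathbf X_1$. All terms are nonnegative, so the identities hold in $[0,\infty]$. ∎

**Proof of Corollary 1.** Given $\mathbf X_1$, at least $d_2+1$ of the independent vectors $z_{i,2}=w_ix_{i,2}$ have full support. With positive probability, the origin is in the interior of their convex hull. On that event, every $c\ne0$ has $c^\top z_{i,2}<0$ for some $i$, so $c^\top u_2<N_2(c)$. The maximum in (2) is attained, and hence $\gamma_T\le\gamma_2<1$. Since $S_T>0$, the term $t=T$ in (3) is positive. ∎

## B PROOF OF THEOREM 2

We use the classical contraction argument for independent centered variables. Let $e$ be a centered random variable, and fix $v,w\in\mathbb R^k$. The function $F(\lambda)=\mathbb E\phi(v+\lambda we)$ is convex with values in $[0,\infty]$. By Jensen's inequality, $F(\lambda)\ge F(0)$. Thus, for $0<\lambda<\lambda'$,
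$$F(\lambda)\le(1-\lambda/\lambda')F(0)+(\lambda/\lambda')F(\lambda')\le F(\lambda').$$
So $F$ is nondecreasing on $[0,\infty)$.

Let $\hat\mu_t=\sum_ia_{i,t}w_iy_i$. Fix $t\ge2$ and condition on $\mathcal F_t$. The residuals $e_i=y_i-\beta_t^\top x_{i,t}$ are independent and centered. By the balancing constraint, there is a single $\mathcal F_t$-measurable vector $v$ such that
$$\hat\mu_{t-1}=v+\sum_ia_{i,t-1}w_ie_i,\qquad\hat\mu_t=v+\sum_ia_{i,t}w_ie_i .$$
Replace $a_{i,t-1}$ by $a_{i,t}\in[0,a_{i,t-1}]$ one index at a time, conditioning on the other residuals. By the monotonicity of $F$, no replacement increases the expectation of $\phi$. Hence $\mathbb E_1\phi(\hat\mu_t)\le\mathbb E_1\phi(\hat\mu_{t-1})$. The inequality follows because $\hat\mu_1=W\mathbf Y$ and $\hat\mu_T=\hat\mu^+$. For the statement about risk, apply it for each fixed test pair and integrate. ∎

## C PROOF OF THEOREM 3

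**Part (a).** We have $B_t\mathbf X_t=B_{t-1}\mathbf X_t$ and $\|B_t\|\le\|B_1\|$. By Lemma 1, LuPTS and OLS have the same conditional mean. Their conditional covariances are $\sum_ts_t^2\,\mathbb E_1[B_tB_t^\top]$ and $\sum_ts_t^2B_1B_1^\top$. Since $P_t$ is an orthogonal projection,
$$B_1B_1^\top-B_jB_j^\top=\sum_{t=2}^jB_{t-1}(I-P_t)B_{t-1}^\top\succeq0 .$$
Multiply by $s_j^2$, take $\mathbb E_1$ and sum over $j$. The statements about MSE and risk follow as in Section A.

**Part (b).** Let $X_1=1$ and $b=\sqrt{m-1}$. Let $X_2=b$ with probability $\alpha$, and $X_2=1$ otherwise. Let $Y$ be an independent uniform sign if $X_2=b$, and $Y=0$ otherwise. Assumption 1 holds with $\beta_1=\beta_2=0$, the mean dynamics are linear with $A_1=\mathbb EX_2$, and $\mathrm{MSE}(\hat\theta_{\rm OLS})=\alpha/m$.

With probability $m\alpha(1-\alpha)^{m-1}$, exactly one series has $x_{i,2}=b$. In that case
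$$|\hat\theta_{\rm LuPTS}|=\frac{m-1+b}{m}\cdot\frac{b}{m-1+b^2}=\frac{b+1}{2m}.$$
The ratio of the two mean squared errors is therefore at least $(1-\alpha)^{m-1}(m+2b)/4$. This exceeds $m/4$ for small $\alpha$. ∎

## D PROOF OF THEOREM 4

### D.1 The Upper Bound

Fix $t\ge2$ and condition on $\mathbf X_1$.

*Step 1: deviation of $u_t$.* For $j\le t$, let $\zeta_{i,j}=\mathbb E[z_{i,t}\mid\mathcal F_j]$. By Assumption 2,
$$\zeta_{i,j}=\mathrm{vec}(w_ix_{i,j}^\top A_j\cdots A_{t-1}).$$
The constraint in (1) thus implies $\sum_i(a_{i,j}-a_{i,j-1})\zeta_{i,j}=0$ for $j\ge2$. Telescoping gives
$$u_t-\bar u_t=\sum_{j=1}^{t-1}\sum_ia_{i,j}(\zeta_{i,j+1}-\zeta_{i,j}).$$
As in Lemma 1, the terms are orthogonal in $L^2$. Since $|a_{i,j}|\le1$,
$$\mathbb E_1\|u_t-\bar u_t\|^2\le\sum_{i,j}\mathbb E_1\|\zeta_{i,j+1}-\zeta_{i,j}\|^2=\sum_i\mathbb E_1\|z_{i,t}-\mathbb E_1z_{i,t}\|^2 .\tag{6}$$
The same argument applies after any fixed linear transformation of the $z_{i,t}$.

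*Step 2: normalization.* Let $H=\sum_i\mathbb E_1z_{i,t}z_{i,t}^\top$ have rank $\ell\le kd_t$. If $\ell=0$, then $\gamma_t=0$ and there is nothing to prove. Otherwise, the $z_{i,t}$ lie almost surely in the range of $H$. Choose coordinates on this range in which $H=I_\ell$. This leaves $\gamma_t$, $\bar\gamma_t$ and $n_t$ unchanged, and gives
$$\bar N_t(c)\ge\sqrt{n_t}\,\|c\|,\qquad\sum_i\mathbb E_1\|z_{i,t}\|^2=\ell,\qquad\mathbb E_1\|u_t-\bar u_t\|^2\le\ell .$$

*Step 3: deviation of $N_t$.* Let $\Delta=\sup_{\|c\|\le1}(\bar N_t(c)-N_t(c))\ge0$. We apply the symmetrization, contraction and Efron-Stein inequalities (Boucheron et al., 2013, Chapters 3 and 11). With independent uniform signs $\epsilon_i$, the first two give
$$\mathbb E_1\Delta\le2\,\mathbb E_1\sup_{\|c\|\le1}\sum_i\epsilon_i|c^\top z_{i,t}|\le2\,\mathbb E_1\Big\|\sum_i\epsilon_iz_{i,t}\Big\|\le2\sqrt\ell .$$
Replacing $z_{i,t}$ by an independent copy $z'_{i,t}$ changes $\Delta$ by at most $\|z_{i,t}-z'_{i,t}\|$. The third inequality therefore gives
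$$\mathrm{Var}_1\Delta\le\tfrac12\sum_i\mathbb E_1\|z_{i,t}-z'_{i,t}\|^2\le\ell .$$
Hence $\mathbb E_1\Delta^2\le5\ell$.

*Step 4: comparison.* Suppose $\gamma_t>\bar\gamma_t$. Rescale a maximizer in (2) to a unit vector $c$, so that $c^\top u_t=\gamma_tN_t(c)$. Then
$$\gamma_t\big(\bar N_t(c)-\Delta\big)\le c^\top u_t\le\bar\gamma_t\bar N_t(c)+\|u_t-\bar u_t\| .$$
Using $\gamma_t\le1$, we obtain
$$(\gamma_t-\bar\gamma_t)_+\le\frac{\|u_t-\bar u_t\|+\Delta}{\sqrt{n_t}}.$$
By Minkowski's inequality, $\mathbb E_1(\gamma_t-\bar\gamma_t)_+^2\le(1+\sqrt5)^2\ell/n_t\le11\,kd_t/n_t$.

Finally, $\gamma_t^2\le\bar\gamma_t^2+2(\gamma_t-\bar\gamma_t)_+$, because both numbers lie in $[0,1]$. Insert this in (5) and apply the Cauchy-Schwarz inequality. Since $2\sqrt{11}<7$, (4) follows. ∎

### D.2 The Lower Bound

We construct a least favorable noise pattern and then use the argument of Chapman and Robbins (1951). The realized design is treated as a constant.

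*Step 1: construction.* For each $t$, choose $c_t$ with
$$\bar N_t(c_t)\le1,\qquad c_t^\top\bar u_t=\bar\gamma_t .$$
For $t\ge2$ this is possible by definition. For $t=1$, take $c_1=(\mathbf X_1^\top\mathbf X_1)^{-1}x/\sum_iw_i^2$, which makes both quantities equal to one.

Let $g=x^\top(\mathbf X_1^\top\mathbf X_1)^{-1}X_1$, whose value on series $i$ is $w_i$. For $\delta>0$, define
$$q_t=c_t^\top X_t,\qquad\omega_t=\frac{|q_t|}{|g|+\delta}+\delta(1+q_t^2),\qquad\lambda_t=\frac{\sigma_t^2}{\sum_iw_i^2\,\mathbb E_1\omega_{i,t}},$$
where a subscript $i$ denotes the value on series $i$. Under $p_\tau$, draw the original states and then, independently given these states,
$$U_t\sim\mathcal N(\tau\lambda_t\bar\gamma_tq_t,\ \lambda_t\omega_t),\qquad t=1,\dots,T .$$
Put $M_t=\sum_{j<t}U_j$. Append $M_t$ to $X_t$ for $t\ge2$, and set $Y=M_{T+1}$.

*Step 2: properties of the family.* Given $X_1,\dots,X_t$, the variables $U_1,\dots,U_{t-1}$ are independent of the later original states. Given the augmented history up to time $t$, the mean of $M_{t+1}$ is $M_t+\tau\lambda_t\bar\gamma_tc_t^\top X_t$, which is linear in the augmented state. Thus Assumption 2 holds, and Assumption 1 follows by iterated expectations.

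Under $p_0$ we have $\xi_{i,t}=U_{i,t}$ and $s_{i,t}^2=\lambda_t\omega_{i,t}$, so $\mathbb E_1S_t=\sigma_t^2$. Also, $M_t$ is centered given the original states. The new coordinate of $\bar u_t$ is therefore zero, and Jensen's inequality gives
$$\mathbb E_1|c^\top x_{i,t}+c'M_{i,t}|\ge\mathbb E_1|c^\top x_{i,t}| .$$
The maximum defining $\bar\gamma_t$ is thus attained with $c'=0$, and is unchanged.

*Step 3: the variance bound.* Put $G=\sum_t\lambda_t\bar\gamma_t^2>0$. Under $p_\tau$,
$$x^\top\theta=\sum_iw_i\mathbb E_1y_i=\tau\sum_t\lambda_t\bar\gamma_t\,c_t^\top\bar u_t=\tau G .$$
From now on, expectations are under $p_0$. Let $L_\tau$ be the likelihood ratio of the data under $p_\tau$ and $p_0$. The Gaussian form of the $U_{i,t}$ gives
$$\mathbb E_1L_\tau^2=\mathbb E_1e^{\tau^2J},\qquad J=\sum_t\lambda_t\bar\gamma_t^2\sum_i\frac{q_{i,t}^2}{\omega_{i,t}}\le\frac{mG}{\delta}.$$
We may assume that $f$ has finite variance. Unbiasedness gives $\tau G=\mathbb E_1[f(L_\tau-1)]$, so by the Cauchy-Schwarz inequality
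$$\tau^2G^2\le\mathrm{Var}_1(f)\,\big(\mathbb E_1e^{\tau^2J}-1\big).$$
Since $J$ is bounded, letting $\tau\to0$ yields $\mathrm{Var}_1(f)\ge G^2/\mathbb E_1J$.

By the definition of $\omega_t$,
$$\frac{q_{i,t}^2}{\omega_{i,t}}\le(|w_i|+\delta)|q_{i,t}|,\qquad w_i^2\omega_{i,t}\le|w_iq_{i,t}|+\delta w_i^2(1+q_{i,t}^2).$$
Moreover, $\sum_i\mathbb E_1|w_iq_{i,t}|=\bar N_t(c_t)\le1$. So there is a finite $K$, independent of $\delta$, such that $\mathbb E_1J\le(1+K\delta)G$ and $\lambda_t\ge\sigma_t^2/(1+K\delta)$. Therefore
$$\mathrm{Var}_1(f)\ge(1+K\delta)^{-2}\sum_t\bar\gamma_t^2\sigma_t^2 .$$
Taking $\delta$ small completes the proof. ∎

## E PROOF OF PROPOSITION 1

Let $\hat\Gamma=\mathbf X_1^\top\mathbf X_1/m$ and $g=x^\top\Gamma^{-1}X_1$. Then $mw_i=x^\top\hat\Gamma^{-1}x_{i,1}$ and
$$m\sum_iw_i^2=x^\top\hat\Gamma^{-1}x\to\kappa=\mathbb Eg^2 .$$
The variances $s_t^2$ are constant, so Lemma 1 gives the formula for OLS. Note also that $\bar u_t=(A_1\cdots A_{t-1})^\top x=\mathbb E[gX_t]$.

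For LuPTS, let $v_t=(\hat A_1\cdots\hat A_{t-1})^\top x$, which converges to $\bar u_t$ by the law of large numbers. Then
$$m\|B_t^\top x\|^2=v_t^\top(\mathbf X_t^\top\mathbf X_t/m)^{-1}v_t\to\bar u_t^\top\big(\mathbb EX_tX_t^\top\big)^{-1}\bar u_t=\kappa r_t^2 .$$
The ratio $\|B_t^\top x\|^2/\sum_iw_i^2$ lies in $[0,1]$ and converges in probability to $r_t^2$. Its conditional expectation therefore does too. Lemma 1 gives the second formula.

For Safe-LuPTS, (6) shows that
$$\mathbb E_1\|u_t-\bar u_t\|^2\le\mathrm{Tr}\,\mathrm{Cov}(X_t\mid X_1)\sum_iw_i^2\to0 .$$
The law of large numbers gives $N_t(c)\to\mathbb E|g\,c^\top X_t|$ almost surely for each $c$. The Lipschitz constants $\sum_i|w_i|\|x_{i,t}\|$ remain bounded, so the convergence is uniform on the unit sphere. The limit is positive there. By (2), in probability,
$$\gamma_t\to\max_{c\ne0}\frac{\mathbb E[g\,c^\top X_t]}{\mathbb E|g\,c^\top X_t|}.$$

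For standard normal variables $Z,Z'$ that are jointly Gaussian with correlation $r$, Nabeya (1951) gives
$$\mathbb E|ZZ'|=\tfrac2\pi\chi(r),\qquad\chi(r)=\sqrt{1-r^2}+r\arcsin r .$$
The ratio above is thus $\psi$ evaluated at the correlation of $g$ and $c^\top X_t$. Since $\chi'(r)=\arcsin r$, we have $\chi\ge1$ and $\psi'(r)=\frac\pi2\sqrt{1-r^2}/\chi(r)^2\ge0$. It follows that $\gamma_t\to\psi(r_t)$, and that $\psi(r)\le\pi r/2$ and $\psi(r)\le\psi(1)=1$ on $[0,1]$.

As $\gamma_t\le1$, also $\mathbb E_1\gamma_t^2\to\psi(r_t)^2$ in probability. Substituting $S_t=s_t^2\sum_iw_i^2$ in (5) gives the third formula. ∎
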